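# Bernstein Constants of Tame Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best uniform approximation of $|x|$ by polynomials of degree $N$ has error $(\beta+o(1))/N$, where $\beta$ is Bernstein's constant. We show that every continuous nonsmooth tame function on a polytope obeys a law of this kind. Its error is asymptotic to a tame function of $N$, and to $cN^{-r}$ with $r$ rational in the semialgebraic case. On the same scale, the error of the best regression tree of any fixed depth also converges. For the maximum of two smooth functions, we compute the constants at every depth. We also show that optimizing the cuts can create logarithms.

## 1. Introduction

Tame functions, those definable in an o-minimal structure, may be nonsmooth but cannot oscillate. They include semialgebraic functions and neural networks with the usual activations. Bareilles, Aspman, Němeček and Mareček [2] approximate them by regression trees: a tree of depth $l$ cuts the domain $A\subset\mathbb R^n$ along hyperplanes, and each leaf carries a polynomial of degree $N$. For Lipschitz tame $f$, they state the bound $C_1N^{-m}+C_2l^{-2/(n-1)}$, for any integer $m>1$, on the best uniform error $E_{l,N}(f)$. They motivate the use of trees by Bernstein's theorem [3]:
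$$\inf_{\deg p\le N}\big\||\cdot|-p\big\|_{\infty,[-1,1]}=\frac{\beta+o(1)}{N},\qquad \beta=0.2801\ldots\tag{1}$$

Formula (1) gives the error itself, and not only a bound on it. We ask whether this is a property of the absolute value or a consequence of tameness:

*Does every tame function have a Bernstein constant, at every depth?*

O-minimality gives no direct answer. The number of coefficients grows with $N$, so the definition of $E_{l,N}(f)$ is not a formula in the variable $N$.

**Related work.** An answer has to deal with two difficulties:

1. describing polynomials of high degree near a point, with no loss in the constants; and
2. doing so for all singularities and all leaves at once, although the best leaves may degenerate as $N$ grows.

In Approximation Theory, exact asymptotics are known for singularities of a prescribed form. On an interval, Bernstein treated $|x-x_0|^\alpha$ and Nikolskii treated jumps of a derivative; see [15, Ch. 7]. Vasiliev and Totik extended Bernstein's result to compact subsets of the line [16]. In several variables, Ganzburg's limit theorems [8] compare polynomials on dilates of a symmetric convex body with entire functions of exponential type. On general polytopes, Totik [17] relates the error to a modulus of smoothness, up to multiplicative constants. We borrow from [7, 17] the idea of gluing local approximations in a metric adapted to the boundary.

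In Pluripotential Theory, the growth of polynomials is measured by the Siciak–Zaharjuta extremal function. Baran [1] computed it for simplices and Ma'u [13] for polytopes. Burns, Levenberg, Ma'u and Révész [4] relate it to Sarantopoulos's method of inscribed ellipses. We use one feature of their formulas in an essential way: the hyperbolic cosine of this function is semialgebraic, jointly in the point and the polytope.

In Machine Learning, tameness has been used to obtain upper bounds for trees [2] and, under extension hypotheses, for ReLU networks [10]. We know of no earlier exact asymptotics for general semialgebraic functions of several variables, even at depth zero.

**Our contributions.** We prove:

- that the constants exist for every continuous nonsmooth tame function, on every polytope and at every depth (Theorem 1);
- a formula for the constants of the maximum of two $\mathcal C^1$ functions (Theorem 2);
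- that when a constant vanishes, the error still has an exponent, but need not be asymptotic to a function definable in the same structure (Propositions 2 and 3).

**Notation.** A *polytope* is a compact convex polyhedron with nonempty interior. For real $N\ge0$, $\mathcal P_N$ is the space of real polynomials of total degree at most $N$, and $E_N(f;K)=\min_{p\in\mathcal P_N}\|f-p\|_{\infty,K}$. We write $[m]=\{1,\dots,m\}$, and $\mathrm i$ for the imaginary unit.

## 2. Background on tame geometry

We fix an o-minimal expansion of the real field, and call its sets and functions *definable* or *tame*; see [6]. Semialgebraic sets are definable. So is anything described from definable objects by a first-order formula, in particular a supremum or infimum over finitely many real variables. The only other fact that the main proof needs is the monotonicity theorem [6, Ch. 3].

**Proposition 1.** *A definable function $(0,1]\to\mathbb R$ is monotone on some interval $(0,h_1]$. Hence it has a limit in $[-\infty,\infty]$ at $0$.*

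**Example 1.** A positive semialgebraic or globally subanalytic function of $h$ has a Puiseux expansion at $0$. It is therefore asymptotic to $ch^r$, with $c>0$ and $r\in\mathbb Q$.

## 3. Asymptotics of the approximation error

Throughout, $A\subset\mathbb R^n$ is a polytope.

**Definition 1** (Tree error, after [2]). A *tree of depth $l\ge0$* is a complete binary tree whose inner nodes each split their region along a hyperplane, starting from $A$. We let $E_{l,N}(f)$ be the infimum of $\|f-p\|_{\infty,A}$ over all such trees and all $p$ that agree on each leaf with an element of $\mathcal P_N$. Thus $E_{0,N}(f)=E_N(f;A)$.

**Definition 2** (Nonsmooth functions). A function on $A$ is *smooth* if it extends to a $\mathcal C^\infty$ function on $\mathbb R^n$, and *nonsmooth* otherwise.

By a theorem of Pawłucki and Pleśniak [14], $f$ is smooth if and only if $E_N(f;A)=O(N^{-a})$ for every $a$.

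**Theorem 1** (Main result). *Let $f:A\to\mathbb R$ be continuous, definable and nonsmooth. Then there are a positive function $\omega$, definable in the same structure, and numbers $c_0\ge c_1\ge\dots\ge0$ with $c_0>0$, such that for every $l\ge0$,*
$$E_{l,N}(f)=(c_l+o(1))\,\omega(1/N)\qquad(N\to\infty).$$

**Corollary 1.**

(a) *If $f$ is continuous, nonsmooth, and semialgebraic or globally subanalytic, one can take $\omega(h)=h^r$ with $r>0$ rational.*

(b) *If $f$ is Lipschitz and definable, then*
$$\beta_l(f)=\lim_{N\to\infty}N\,E_{l,N}(f)$$
*exists and is finite for every $l$. It is positive unless the interior points of $A$ where $f$ is not differentiable lie in a union of $2^l-1$ hyperplanes.*

In particular, a Lipschitz tame function with a curved kink obeys the exact analogue of (1) at every depth. When $c_l=0$, the trees gain more than a constant factor, and we have the following.

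**Proposition 2.** *For continuous definable $f$ and every $l$, the quantity $-\log E_{l,N}(f)/\log N$ converges in $[0,\infty]$.*

The proofs are in Appendix B. We first show that the two main hypotheses of Theorem 1 are needed.

**Remark 1** (Tameness). Let $b$ be a smooth bump supported in $[-1,1]$ with $b(0)=1$, and let $f(x)=\sum_j\varepsilon_j\,b(x/\varepsilon_j-2)$ on $[-1,1]$. If $\varepsilon_j$ decreases fast enough, then $f$ is Lipschitz, and $\liminf NE_{0,N}(f)=0$ because the partial sums are smooth. But $f$ has second differences of order $\varepsilon_j$ at step $\varepsilon_j$, so $\limsup NE_{0,N}(f)>0$ by Lemma A.6(c).

**Remark 2** (Nonsmoothness). For $f(x)=1/(1+x^2)$ on $[-1,1]$, the errors are positive and decay geometrically, while $E_{0,2j}=E_{0,2j+1}$ by parity. So $E_{0,N+1}/E_{0,N}$ has no limit. By Proposition 1, $E_{0,N}$ is not asymptotic to any definable function.

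**Proof outline of Theorem 1.** For each tolerance $\eta$, we construct a definable function of a real parameter $h$ that lies between the errors at degrees $(1+\eta)/h$ and $1/h$, up to $O(\eta\,\omega(h))$. Proposition 1 then forces the limit to exist.

This function is the value of a local approximation problem. Its unknown is a polynomial of *fixed* degree. The degree $1/h$ enters only through a growth constraint in the complex domain, which can be made semialgebraic. A global approximation gives local ones by Taylor truncation. Conversely, Hörmander's $\bar\partial$-estimate turns each local approximation into a polynomial that is controlled on the whole leaf, and a positive kernel glues these together. No constant depends on the shape of the leaf, so we can optimize over trees.

## 4. A formula for the constants of a kink

We now take $f=g+|\varphi|$, with $g$ and $\varphi$ of class $\mathcal C^1$ near $A$. This is the general form of a maximum of two $\mathcal C^1$ functions. Tameness is not needed in this section.

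**Inscribed ellipses.** Let $K=\{y:\lambda_i(y)\ge0,\ i\in[m]\}$ be a polytope, with $\lambda_i(y)=a_i^\top y-b_i$. An *ellipse in $K$* is a curve $\gamma(\theta)=c+u\cos\theta+v\sin\theta$, possibly degenerate, with $\gamma(\mathbb R)\subset K$. The inclusion means that
$$\lambda_i(c)\ge\sqrt{(a_i^\top u)^2+(a_i^\top v)^2}\qquad\text{for all }i\in[m].\tag{2}$$

**Crossing speed.** For $K\subset A$, let $S(K)$ be the largest value of $(\varphi\circ\gamma)'(0)$ over the ellipses in $K$ with $\varphi(\gamma(0))=0$. Set $S(K)=0$ if $\varphi$ has no zero in $K$. Substituting $x=c+u$ and $x'=c-u$ in (2) gives
$$\begin{aligned}S(K)=\max\quad&\nabla\varphi(x)^\top v\\ \text{s.t.}\quad&x,x'\in K,\qquad\varphi(x)=0,\\&(a_i^\top v)^2\le\lambda_i(x)\lambda_i(x')\qquad\forall i\in[m].\end{aligned}\tag{3}$$
For fixed $x$, this is a second-order cone program.

**Theorem 2.** *For each $m$, we have $NE_N(f;K)=\beta S(K)+o(1)$, uniformly over the polytopes $K\subset A$ with at most $m$ facets. Consequently,*
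$$\lim_{N\to\infty}NE_{l,N}(f)=\beta\,\inf_T\ \max_{K\in\mathcal L(T)}S(K),$$
*where $T$ ranges over the trees of depth $l$, and $\mathcal L(T)$ consists of the closures of the leaves with nonempty interior.*

The proof is in Appendix C.

## 5. Examples

### 5.1 A spherical kink

On an interval $[a,b]$, the constraints of (3) allow exactly $|v|\le\sqrt{(x-a)(b-x)}$. On a box, they decouple by coordinate. Take $f(x)=\big|\|x\|_2^2-r^2\big|$ on $[-1,1]^n$, with $0<r<1$. We must maximize $2\sum_i\sqrt{x_i^2(1-x_i^2)}$ on the sphere of radius $r$. By concavity the maximum is at $x_i^2=r^2/n$, so
$$\beta_0(f)=2\beta r\sqrt{n-r^2}.$$
For $n\ge2$, every $\beta_l(f)$ is positive by Corollary 1(b).

### 5.2 The best cut can avoid the kinks

Take the same function with $n=1$. A cut at $t\in[0,1]$ gives $S([-1,t])\ge2r\sqrt{(1-r)(t+r)}$, with equality at $t=0$. By symmetry,
$$\beta_1(f)=2\beta r\sqrt{r(1-r)}.$$
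By the uniformity in Theorem 2, optimal cuts tend to $0$ as $N\to\infty$, although the kinks are at $\pm r$. Thus an optimal tree that is too shallow to recover all the cell boundaries may recover none.

### 5.3 Optimized cuts create logarithms

**Proposition 3.** *Let $f(x)=\sqrt x$ on $[0,1]$, and let $L=2^l$. Then*
$$E_{l,N}(f)\sim\frac{\beta\,(L-1)!}{2N}\left(\frac{\log N}{2N}\right)^{L-1}.$$

The proof is in Appendix D. For $l\ge1$, this error is not asymptotic to a semialgebraic function. So Theorem 1 cannot be strengthened by choosing, for each depth, a scale $\omega_l$ in the same structure with a positive constant.

## 6. Conclusions and limitations

Bernstein's law extends to all continuous nonsmooth tame functions on polytopes. Our proof gives no rate for the $o(1)$ term, and Theorem 2 evaluates the constants only for kinks. When $c_l=0$, we obtain only the exponent, and we do not know whether it is rational or infinite for every semialgebraic $f$. Nonconvex domains, and the mean absolute error minimized by the integer program of [2], are not treated.

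## Appendix A. Polynomials on polytopes

**Notation.** Let $\mathcal K_m$ be the set of polytopes $K=\{\lambda_i\ge0,\ i\in[m]\}$, given together with affine functions $\lambda_i(y)=a_i^\top y-b_i$ such that $\lambda_i(K)=[0,1]$. Any description by $m$ nonconstant inequalities takes this form after the semialgebraic substitution
$$\lambda\mapsto\frac{\lambda-\min_K\lambda}{\max_K\lambda-\min_K\lambda}.$$
For $x,y\in K$, $v,z\in\mathbb C^n$ and $h\in(0,1]$, set
$$d(x,y)=\max_i\Big|\sqrt{\lambda_i(x)}-\sqrt{\lambda_i(y)}\Big|,\qquad |v|_{x,h}^2=\sum_i\frac{|a_i^\top v|^2}{h^2(\lambda_i(x)+h^2)},$$
$$\tau_x(y)=1+d(x,y)/h,\qquad\rho_x(z)=1+|z-x|_{x,h},\qquad B_R=\{z:|z-x|_{x,h}\le R\}.$$
Since $K$ is bounded, $d$ is a metric and $|\cdot|_{x,h}$ is a Hermitian norm. We usually drop the index $x$ from $\tau$ and $\rho$. In this appendix, $C$ depends only on $n$, $m$ and the integers $s$, $k$ below. It never depends on $K$, $x$ or $h$.

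### A.1 Local geometry and gluing

**Lemma A.1.** *For $x,y\in K$ and $v\in\mathbb C^n$:*

(a) *$|y-x|_{x,h}\le\sqrt m\,(\tau(y)^2-1)$, and $\tau(y)/2\le\rho(y)\le\sqrt m\,\tau(y)^2$;*

(b) *$|v|_{y,h}\le\tau(y)\,|v|_{x,h}$;*

(c) *$\|v\|_2\le2m\operatorname{diam}(K)\,h\,|v|_{x,h}$.*

*Proof.* (a) With $\delta_i=|\sqrt{\lambda_i(x)}-\sqrt{\lambda_i(y)}|$, we have
$$\delta_i\max\big(\sqrt{\lambda_i(x)},\delta_i\big)\le|a_i^\top(y-x)|\le\delta_i\big(2\sqrt{\lambda_i(x)}+\delta_i\big).$$
The right inequality gives both upper bounds. The left one gives $\delta_i/h\le\sqrt2\,|y-x|_{x,h}$ whenever $\delta_i\ge h$, whence $\tau\le2\rho$.

(b) We have $\sqrt{\lambda_i(x)+h^2}\le\sqrt{\lambda_i(y)+h^2}+\delta_i\le\tau(y)\sqrt{\lambda_i(y)+h^2}$.

(c) It suffices to treat real $v$. Choose a maximizer on $K$ of each $\lambda_i$, and let $c$ be their average. Then $\lambda_i(c)\ge1/m$, so $c+v\in K$ whenever $\max_i|a_i^\top v|\le1/m$. Hence $\|v\|_2\le m\operatorname{diam}(K)\max_i|a_i^\top v|$. Finally, $|a_i^\top v|\le\sqrt2\,h|v|_{x,h}$. ∎

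**Lemma A.2** (Gluing). *Let $s\in\mathbb N$, $\eta\in(0,1]$ and $e,b\ge0$. Suppose that for every $x\in K$ there is $p_x\in\mathcal P_M$ with $|f-p_x|\le e+b\,\tau_x^s$ on $K$. Then $E_{M+\eta/h}(f;K)\le e+C_\eta b$, where $C_\eta$ depends only on $m,s,\eta$.*

*Proof.* Let $q=s+1$ and $\nu=\lfloor\eta/(mqh)\rfloor+1$. Let $J$ be the multiple of $(\sin(\nu t/2)/\sin(t/2))^{2q}$ with integral one over $[-\pi,\pi]$. This Jackson kernel is an even trigonometric polynomial of degree $q(\nu-1)$, and $\int_{-\pi}^\pi|t|^sJ\le C\nu^{-s}$ [5, Ch. 7, §2].

Define $\theta(y)\in[0,\pi]^m$ by $\cos\theta_i(y)=1-2\lambda_i(y)$. For $t\in(\mathbb R/2\pi\mathbb Z)^m$, put $\xi(t)=(|\sin(t_i/2)|)_i$. Then $d(x,y)=\|\xi(\theta(x))-\xi(\theta(y))\|_\infty$. Take a finite ordered $h$-net $X$ of $(K,d)$, and let $x(t)$ be the first $x\in X$ that minimizes $\|\xi(t)-\xi(\theta(x))\|_\infty$. For $x\in X$, set
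$$\psi_x(y)=\int_{\{t:\,x(t)=x\}}\prod_{i=1}^mJ(t_i-\theta_i(y))\,dt .$$
These functions are nonnegative and sum to one on $K$. The domain of integration is invariant under sign changes, so the integral is even in each $\theta_i$. Hence $\psi_x$ is a polynomial in $y$ of degree at most $mq(\nu-1)\le\eta/h$.

Represent $t-\theta(y)$ in $[-\pi,\pi]^m$. By the choice of $x(t)$,
$$d(x(t),y)\le2\|\xi(t)-\xi(\theta(y))\|_\infty+h\le\|t-\theta(y)\|_\infty+h .$$
Since $\nu h\ge\eta/(mq)$, the moment bound gives $\sum_x\psi_x\tau_x^s\le C_\eta$ on $K$. The polynomial $\sum_x\psi_xp_x$ proves the claim. ∎

### A.2 The extremal function

Let $W=\{w\in\mathbb R_+^m:\sum_iw_i\lambda_i\equiv1\}$. This set is nonempty because $K$ is bounded, and it lies in $[0,1]^m$ because $\max_K\lambda_i=1$. For $z\in\mathbb C^n$, define
$$\Psi(z)=\max_{w\in W}\sum_iw_i|\lambda_i(z)|\ge1,\qquad V=\operatorname{arccosh}\Psi,\qquad U=\sqrt{2(\Psi-1)}=2\sinh(V/2).$$
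The function $V$ is the extremal function of $K$. Part (a) below and the existence of the ellipse in (c) are known [4, 13]. We include short proofs, to obtain uniform constants.

**Lemma A.3.**

(a) *$V$ is continuous and plurisubharmonic, and $V(z)-\log(1+\|z\|_2)$ is bounded above.*

(b) *For every $x\in K$, we have $\Psi-1\le mh^2\rho^2$. Hence $V\le U\le\sqrt{2m}\,h\rho$.*

(c) *For every $z\in\mathbb C^n$, there is an ellipse $\gamma$ in $K$ with $z=\gamma(\mathrm iV(z))$. It satisfies $\rho(\gamma(0))\le C\rho(z)^2$.*

*Proof.* (a) The function $\operatorname{arccosh}\big(\sum_{i<m}|\zeta_i|+|1-\sum_{i<m}\zeta_i|\big)$ is plurisubharmonic on $\mathbb C^{m-1}$, being the extremal function of the standard simplex [1], [11, §5.4]. Substitute $\zeta_i=w_i\lambda_i(z)$ and take the maximum over $w\in W$, which is continuous in $z$. The growth bound is clear.

(b) We have $\Psi-1=\max_w\sum_iw_i(|\lambda_i|-\operatorname{Re}\lambda_i)$. Write $\lambda_i(z)=\alpha+\zeta$ with $\alpha=\lambda_i(x)$, and put $r=|z-x|_{x,h}$. Then $|\zeta|\le rh\sqrt{\alpha+h^2}$, and
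$$|\alpha+\zeta|-\operatorname{Re}(\alpha+\zeta)\le\min\big(|\zeta|^2/(2\alpha),\,2|\zeta|\big).$$
This is at most $r^2h^2$ if $\alpha\ge h^2$, and at most $2\sqrt2\,rh^2$ otherwise. Both are at most $h^2(1+r)^2$.

(c) By linear programming duality,
$$\Psi(z)=\min\{t:\ y\in\mathbb R^n,\ a_i^\top y-tb_i\ge|\lambda_i(z)|\ \ \forall i\}.$$
Writing $\Psi=\Psi(z)$, we obtain a real point $c'$ with $|\lambda_i(z)|\le\Psi\lambda_i(c')$ for all $i$.

If $\Psi=1$, then $a_i^\top(c'-\operatorname{Re}z)\ge0$ for all $i$. As $K$ is bounded, $c'=\operatorname{Re}z$. This forces $z\in K$, and we take $\gamma$ constant.

Otherwise, let $\sigma=\sinh V(z)=\sqrt{\Psi^2-1}$, and set
$$c=\frac{\Psi^2c'-\operatorname{Re}z}{\sigma^2},\qquad u=\frac{\Psi(\operatorname{Re}z-c')}{\sigma^2},\qquad v=\frac{\operatorname{Im}z}{\sigma}.$$
Then $\gamma(\mathrm iV(z))=c+\Psi u+\mathrm i\sigma v=z$. Moreover $\lambda_i(c)\ge0$, and
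$$\lambda_i(c)^2-(a_i^\top u)^2-(a_i^\top v)^2=\frac{\Psi^2\lambda_i(c')^2-|\lambda_i(z)|^2}{\sigma^2}\ge0,$$
so (2) holds. Finally, $\operatorname{Re}z-\gamma(0)=(\Psi-1)u$, and $|a_i^\top u|\le1$ gives $|u|_{x,h}\le\sqrt m/h^2$. The last claim now follows from (b). ∎

### A.3 Degree and complex growth

The next two lemmas show that, near $x$, having degree $1/h$ amounts to growing like $e^{V/h}$.

**Lemma A.4.** *Let $s\ge0$ be an integer. If $p\in\mathcal P_{1/h}$ and $|p|\le\tau^s$ on $K$, then $|p|\le C\rho^{2s}e^{V/h}$ on $\mathbb C^n$.*

*Proof.* Fix $z$, take $\gamma$ from Lemma A.3(c), and put $T=\tau(\gamma(0))\le C\rho(z)^2$. Each $\lambda_i\circ\gamma$ has the form $\alpha+\kappa\cos^2((\theta-\theta_0)/2)$, with $\alpha\ge0$ and $0\le\kappa\le1$. Its square root is thus $1$-Lipschitz, and $\tau(\gamma(\theta))\le T+|\theta|/h$ for real $\theta$.

The function $p(\gamma(\theta))\,e^{\mathrm i\theta/h}(T-\mathrm i\theta/h)^{-s}$ is holomorphic and bounded in the upper half-plane. Its modulus is at most $2^{s/2}$ on the real axis, hence throughout the half-plane. Taking $\theta=\mathrm iV(z)$ gives
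$$|p(z)|\le2^{s/2}\,(T+V(z)/h)^s\,e^{V(z)/h}.$$
We conclude by Lemma A.3(b). ∎

For the converse we use Hörmander's theorem [9, Thm. 4.4.2], the standard way to construct polynomials from plurisubharmonic functions. It states that if $\phi$ is plurisubharmonic on $\mathbb C^n$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form, then $\bar\partial w=\alpha$ has a solution with
$$\int|w|^2e^{-\phi}(1+|\zeta|^2)^{-2}\le\int|\alpha|^2e^{-\phi},$$
provided that the right side is finite.

**Lemma A.5.** *Let $R\ge1$ and $s'=s+2n+2$. Let $G$ be entire and real on $\mathbb R^n$, with $|G|\le\rho^se^{V/h}$ on $B_{2R}$. Then there is $p\in\mathcal P_{1/h+s'}$ with*
$$|p-\chi G|\le CR^{-1}\rho^{s'}\quad\text{on }K,$$
*where $\chi$ takes values in $[0,1]$, equals one on $B_R$, and vanishes outside $B_{2R}$.*

*Proof.* Make a real affine change of coordinates $z\mapsto\zeta$ such that $|z-x|_{x,h}=|\zeta|$. Choose a smooth $\chi$ as in the statement with $|\nabla\chi|\le C/R$. Apply Hörmander's theorem with
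$$\alpha=G\,\bar\partial\chi,\qquad\phi=2V/h+(s+n)\log(1+|\zeta|^2).$$
The form $\alpha$ is supported in $R\le|\zeta|\le2R$, so $\int|\alpha|^2e^{-\phi}\le CR^{-2}$. We obtain an entire function $p=\chi G-w$ with
$$\int|w|^2e^{-2V/h}(1+|\zeta|^2)^{-s-n-2}\le CR^{-2}.\tag{A.1}$$
Outside $B_{2R}$ we have $p=-w$. The mean value inequality on unit balls and Lemma A.3(a) give $p=O(|\zeta|^{1/h+s+n+2})$ at infinity. So $p$ is a polynomial of degree at most $1/h+s'$.

Fix $y\in K$, and let $\Delta$ be the complex ball of center $y$ and radius $1/(2\tau(y))$ in the coordinates $\zeta$. By Lemma A.1(b), $\rho_y\le3/2$ on $\Delta$. Lemma A.3(b), applied at $y$, gives $V/h\le C$ on $\Delta$. Also $\rho\le2\rho(y)$ on $\Delta$, and the volume of $\Delta$ is at least $\rho(y)^{-2n}/C$. By (A.1), the mean of $|w|$ over $\Delta$ is at most $CR^{-1}\rho(y)^{s'}$.

If $y\in B_{R/2}$, then $\Delta\subset B_R$ and $w$ is holomorphic on $\Delta$, so this bounds $|w(y)|$. Otherwise $\rho(y)\ge R/2$, and
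$$\sup_\Delta|\chi G|\le C\rho(y)^s\le CR^{-1}\rho(y)^{s+1}.$$
The mean value inequality for $p$ then bounds $|p(y)|$, and hence $|w(y)|$, as claimed. Finally, replace the coefficients of $p$ by their real parts. ∎

### A.4 A definable modulus of smoothness

For an integer $k\ge1$, define
$$\omega_k(f,K,h)=\sup_{x\in K}\ \inf_{q\in\mathcal P_{k-1}}\ \sup_{y\in K}\frac{|f(y)-q(y)|}{\tau_x(y)^{2k}} .$$
This is a seminorm in $f$, bounded by $\|f\|_{\infty,K}$. For $1\le\kappa\le1/h$, it satisfies
$$\omega_k(f,K,h)\le\omega_k(f,K,\kappa h)\le\kappa^{2k}\omega_k(f,K,h).\tag{A.2}$$
The following are uniform versions of the classical direct and inverse inequalities.

**Lemma A.6.**

(a) *$E_{1/h}(f;K)\le C\omega_k(f,K,h)$ for $h\le1/(2k)$.*

(b) *$\omega_k(p,K,h)\le C(Nh)^k\|p\|_{\infty,K}$ for $p\in\mathcal P_N$ and $1\le N\le1/h$.*

(c) *$\omega_k(f,K,2^{-j})\le C\big(2^{-jk}\|f\|_{\infty,K}+\sum_{i=0}^j2^{(i-j)k}E_{2^i}(f;K)\big)$.*

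*Proof.* (a) Apply Lemma A.2 with $e=0$, $s=2k$ and $\eta=1/2$.

(b) Normalize $\|p\|_{\infty,K}=1$. Let $q$ be the Taylor polynomial of $p$ at $x$ of degree $k-1$, and put $r=|y-x|_{x,1/N}$ for $y\in K$. By Lemmas A.4 and A.3(b), $|p|\le C$ on $\{|z-x|_{x,1/N}\le2\}$. By Cauchy's estimates, the Taylor term of degree $j$ is at most $C(r/2)^j$ at $y$.

It follows that $|p(y)-q(y)|\le Cr^k$: sum the tail if $r\le1$, and bound $p$ and $q$ separately if $r>1$. Lemma A.1(a) at scale $1/N$ gives $r\le\sqrt m\,(2Nd+N^2d^2)\le\sqrt m\,Nh\,(1+d/h)^2$, where $d=d(x,y)$.

(c) Let $p_i$ be a best approximation of degree $2^i$. Write $f=p_0+\sum_{i=1}^j(p_i-p_{i-1})+(f-p_j)$, and apply (b) to the polynomial terms. ∎

## Appendix B. Proof of Theorem 1

### B.1 From local models to a global approximation

For $x\in K$, a polynomial $q\in\mathcal P_{k-1}$, and an entire function $G$ that is real on $\mathbb R^n$, consider the conditions

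- **(M1)** $|f-q|\le\mu\,\tau^{2k}$ on $K$;
- **(M2)** $|G|\le\Lambda\mu\,\rho^{4k}e^{V/h}$ on $B_{2R}$;
- **(M3)** $|f-q-G|\le e$ on $K\cap B_{2R}$.

**Proposition B.1.** *Given $n,m,k,\Lambda$ and $\eta\in(0,1]$, there are $R\ge1$ and $h_0>0$ with the following property. Let $K\in\mathcal K_m$, $h\le h_0$, $\mu>0$ and $e\ge0$. If every $x\in K$ admits a pair $(q,G)$ satisfying (M1)–(M3), then*
$$E_{(1+\eta)/h}(f;K)\le e+\eta\mu .$$

*Proof.* Apply Lemma A.5 to $G/(\Lambda\mu)$ with $s=4k$, and multiply the result by $\Lambda\mu$ to get $p$. We have $1-\chi\le\rho/R$, and $\rho\le\sqrt m\,\tau^2$ on $K$. Therefore, on $K$,
$$|f-q-p|\le\chi|f-q-G|+(1-\chi)|f-q|+|\chi G-p|\le e+\frac{C(1+\Lambda)\mu}{R}\,\tau^{2s'}.$$
Apply Lemma A.2 with exponent $2s'$ and tolerance $\eta/2$. Its constant does not depend on $R$, so a large $R$ makes the extra error at most $\eta\mu$. The degree is at most $(1+\eta)/h$ once $h\le\eta/(2s')$. ∎

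### B.2 A definable substitute for the error

For an integer $\nu$, consider also

- **(M2′)** $G\in\mathcal P_\nu$, and $|G|\le\frac12\Lambda\mu\,\rho^{4k}\big(1+\frac{U}{\nu h}\big)^\nu$ on $B_{2R}$.

Let $D(K,h,\mu)$ be the infimum of the $e\ge0$ for which every $x\in K$ admits a pair $(q,G)$ satisfying (M1), (M2′) and (M3).

The functions $\tau,\rho,U$ are semialgebraic in all their arguments, including $x$, $h$ and the coefficients of the $\lambda_i$. The polynomials $q$ and $G$ have a fixed number of coefficients. Hence, for definable $f$ and fixed $k,\Lambda,R,\nu$, the function $D$ is definable in $(K,h,\mu)$.

**Proposition B.2.** *Given $n,m,k$ and $\eta\in(0,1]$, there are $\Lambda,R,\nu,h_0$ such that, for all $K\in\mathcal K_m$, continuous $f$, $h\le h_0$ and $\mu>\omega_k(f,K,h)$,*
$$E_{(1+\eta)/h}(f;K)-\eta\mu\ \le\ D(K,h,\mu)\ \le\ E_{1/h}(f;K)+\eta\mu .$$

*Proof.* Let $h\le1/(2k)$, and let $p\in\mathcal P_{1/h}$ be a best approximation of $f$. Given $x$, choose $q$ satisfying (M1). By Lemma A.6(a), $|p-q|\le C\mu\tau^{2k}$ on $K$. By Lemma A.4,
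$$|p-q|\le C_0\,\mu\,\rho^{4k}e^{V/h}\quad\text{on }\mathbb C^n,\tag{B.1}$$
where $C_0$ depends only on $n,m,k$. Set $\Lambda=4(C_0+1)$, and take $R$ and $h_0\le1/(2k)$ from Proposition B.1.

On $B_{2R}$ we have $U/h\le\sqrt{2m}\,(1+2R)$ and $0\le U-V\le U^3/24$. So for large $\nu$, after decreasing $h_0$,
$$\tfrac12e^{V/h}\le\Big(1+\frac U{\nu h}\Big)^\nu\le2e^{V/h}\quad\text{on }B_{2R}.\tag{B.2}$$
Thus (M2′) implies (M2), and Proposition B.1 gives the left inequality.

For the right inequality, let $G$ be the Taylor polynomial of $p-q$ at $x$ of degree $\nu$. By (B.1) and Lemma A.3(b), $|p-q|\le C_R\,\mu$ on $B_{4R}$, where $C_R$ depends only on $n,m,k,R$. Cauchy's estimates give $|p-q-G|\le2^{-\nu}C_R\,\mu$ on $B_{2R}$. Take $\nu$ so large that $2^{-\nu}C_R\le\eta$. Then (M3) holds with $e=E_{1/h}(f;K)+\eta\mu$. Also $|G|\le(C_0+1)\mu\rho^{4k}e^{V/h}$ on $B_{2R}$, which gives (M2′) by (B.2). ∎

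### B.3 Proof of the main result

Let $A\in\mathcal K_{m_0}$ and $m=m_0+l$. A tree $T$ of depth $l$ is given by finitely many real parameters. The elements of $\mathcal L(T)$ belong to $\mathcal K_m$ and depend semialgebraically on these parameters. For continuous $f$,
$$E_{l,N}(f)=\inf_T\max_{K\in\mathcal L(T)}E_N(f;K).\tag{B.3}$$
Indeed, "$\ge$" follows from continuity. For "$\le$", go down from the root, and replace any cut that does not split the interior of its region by a suitably oriented hyperplane missing $A$. This preserves $\mathcal L(T)$ and empties all other leaves.

*Proof of Theorem 1.* Constants may now depend on $f$, $A$ and $l$.

*The scale.* Since $f$ is nonsmooth, there is an integer $a\ge1$ such that $N^aE_N(f;A)$ is unbounded. Put $k=a+1$ and $\omega(h)=\omega_k(f,A,h)$. This function is definable, nondecreasing and independent of $l$. By Lemma A.6(a), $\omega(h)/h^a$ is unbounded near $0$. By Proposition 1, it increases to infinity as $h\downarrow0$, for small $h$. Hence $\omega>0$, and
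$$\omega(\kappa h)\le C\kappa^a\omega(h)\qquad(1\le\kappa\le1/h).\tag{B.4}$$

*Uniformity over leaves.* For $K\subset A$ and $N\ge1$, we have $E_N(f;K)\le E_N(f;A)\le C\omega(1/N)$. For $K\in\mathcal K_m$, Lemma A.6(c) and (B.4) then give
$$\omega_k(f,K,2^{-j})\le C\sum_{i=0}^j2^{i-j}\,\omega(2^{-j}).$$
By (A.2), there is a constant $M$ such that $\omega_k(f,K,h)<M\omega(h)$ for all such $K$ and all $h\in(0,1]$.

*The limit.* Fix $\eta\in(0,1]$, take $D$ from Proposition B.2, and set
$$F(h)=\frac1{\omega(h)}\inf_T\max_{K\in\mathcal L(T)}D\big(K,h,M\omega(h)\big).$$
This function is definable and bounded near $0$, so it has a finite limit $F_0$ there. Let $e_N=E_{l,N}(f)/\omega(1/N)$. Apply Proposition B.2 and (B.3), first with $h=1/N$ and then with $h=(1+\eta)/N$. Using (A.2), we get
$$\liminf e_N\ge F_0-M\eta,\qquad\limsup e_N\le(1+\eta)^{2k}(F_0+M\eta).$$
Hence $\limsup e_N\le(1+\eta)^{2k}(\liminf e_N+2M\eta)$. Since $M$ does not depend on $\eta$, the sequence $e_N$ converges to some $c_l$. Clearly $c_{l+1}\le c_l$.

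*Positivity.* Take $l=0$, and divide Lemma A.6(c) for $K=A$ by $\omega(2^{-j})$. With (B.4), this gives
$$1\le C\Big(2^{-j}+\sum_{i=0}^j2^{i-j}e_{2^i}\Big).$$
If $c_0$ were zero, the right side would tend to zero. ∎

### B.4 Consequences

*Proof of Corollary 1.* Part (a) follows from Example 1. The exponent is positive because $E_N(f;A)\to0$.

For (b), Lemma A.1(a) and (c) give a constant $C_1$ such that, for every $K\in\mathcal K_m$ contained in $A$,
$$|f(y)-f(x)|\le C_1h\,\tau_x(y)^2\qquad(x,y\in K).\tag{B.5}$$
So $E_N(f;A)=O(1/N)$ by Lemma A.6(a). If $f$ is smooth, all the limits are zero. Otherwise $N\omega(1/N)$ is bounded, because $c_0>0$. It then converges by Proposition 1, so $\beta_l(f)$ exists.

Suppose that $\beta_l(f)=0$, and take trees $T_N$ with error $o(1/N)$. We may assume that their cuts have unit normals and bounded offsets. Along a subsequence, the $2^l-1$ hyperplanes converge. Let $x$ be an interior point of $A$ on none of the limit hyperplanes. A small cube $Q$ centered at $x$ eventually lies in a single leaf, so $\liminf NE_N(f;Q)=0$. This limit exists by the previous paragraph, so $E_N(f;Q)=o(1/N)$.

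Lemma A.6(c) now gives $\omega_2(f,Q,h)=o(h)$. Since $\tau_x$ is bounded on $\|y-x\|_2\le h$, the functions $u\mapsto(f(x+hu)-f(x))/h$ are within $o(1)$ of affine functions on the unit ball. They converge pointwise by Proposition 1, and hence uniformly, as they share a Lipschitz constant. Their limit is linear, so $f$ is differentiable at $x$. ∎

*Proof of Proposition 2.* The function $\Omega_k(h)=\inf_T\max_{K\in\mathcal L(T)}\omega_k(f,K,h)$ is definable and bounded. For each rational $r$, the sign of $\Omega_k(h)-h^r$ is constant near $0$. So $r_k=\lim_{h\to0}\log\Omega_k(h)/\log h$ exists in $[0,\infty]$.

Let $\underline r$ and $\overline r$ be the lower and upper limits of $-\log E_{l,N}(f)/\log N$. Lemma A.6(a) gives $\underline r\ge r_k$. If $0<a<\overline r$, then $E_{l,N}(f)\le N^{-a}$ for infinitely many $N$. For these $N$ and $h=N^{-1-a/k}$, Lemma A.6(b) gives
$$\Omega_k(h)\le E_{l,N}(f)+C(Nh)^k\|f\|_{\infty,A}=O(N^{-a}).$$
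Thus $\underline r\ge r_k\ge a/(1+a/k)$. Let $k\to\infty$, and then $a\to\overline r$. ∎

## Appendix C. Proof of Theorem 2

We use Bernstein's characterization of his constant (see [12]):
$$\beta=\min\Big\{\sup_{t\in\mathbb R}\big||t|-H(t)\big|:\ H\text{ entire of exponential type}\le1\Big\}.\tag{C.1}$$
Fix a minimizer $H$ that is real on $\mathbb R$. If $F$ is entire of exponential type at most one, the Phragmén–Lindelöf principle, applied to $F(\zeta)/(\zeta\pm\mathrm i)$, gives
$$|F(t)|\le1+|t|\ \text{ on }\mathbb R\quad\Longrightarrow\quad|F(\zeta)|\le2(1+|\zeta|)e^{|\operatorname{Im}\zeta|}\ \text{ on }\mathbb C.\tag{C.2}$$
As $\gamma$ ranges over the ellipses in $A$, the derivatives $(g\circ\gamma)'$ and $(\varphi\circ\gamma)'$ are uniformly bounded and equicontinuous. By (B.3), it suffices to prove the uniform statement of the theorem.

**Lower bound.** Suppose that $N_jE_{N_j}(f;K_j)\le\beta S(K_j)-\varepsilon$, with $\varepsilon>0$ and $N_j\to\infty$. Let $p_j$ be a best approximation, and let $\gamma_j$ attain $S(K_j)$. Along a subsequence, $S(K_j)\to S>0$ and $(g\circ\gamma_j)'(0)\to b$. The functions
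$$F_j(t)=N_j\big(p_j(\gamma_j(t/N_j))-f(\gamma_j(0))\big)$$
have type at most one, and are uniformly $O(1+|t|)$ on $\mathbb R$. By (C.2), a subsequence converges locally uniformly to some $F$ of type at most one. The limit satisfies $\big|bt+S|t|-F(t)\big|\le\beta S-\varepsilon$ on $\mathbb R$. Then $(F(t)-bt)/S$ contradicts (C.1).

**Upper bound.** Fix $\eta\in(0,1]$ and put $\sigma=S(K)+\eta$. We apply Proposition B.1 with $k=1$, $q=f(x)$ and $\mu=C_1h$, so that (M1) is (B.5). The constant $\Lambda$ found below does not depend on $R$, so $R$ may be regarded as fixed. All estimates as $h\to0$ are uniform in $K$ and $x$.

Let $\varphi_x(z)=\varphi(x)+\nabla\varphi(x)^\top(z-x)$. By Lemma A.1(c), $\|z-x\|_2\le Ch\rho(z)$. Hence
$$f(y)=g(x)+\nabla g(x)^\top(y-x)+|\varphi_x(y)|+o(h)\quad\text{on }K\cap B_{2R}.$$

If $\varphi_x$ has no zero in the convex set $K\cap B_{2R}$, take $G(z)=(\nabla g(x)\pm\nabla\varphi(x))^\top(z-x)$, with the sign of $\varphi(x)$. Then $|G|\le Ch\rho$, and (M3) holds with $e=o(h)$.

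Otherwise $\varphi(x)=O(h)$, and we take
$$G(z)=\nabla g(x)^\top(z-x)+\sigma h\,H\Big(\frac{\varphi_x(z)}{\sigma h}\Big)-|\varphi(x)|.$$
Then (M3) holds with $e=\beta\sigma h+o(h)$. Apply (C.2) to $H(t_0+\cdot)-|t_0|$, where $t_0=\varphi(x)/(\sigma h)$. This gives
$$|G(z)|\le Ch\,\rho(z)\exp\Big(\frac{|\operatorname{Im}\varphi_x(z)|}{\sigma h}\Big),$$
with $C$ independent of $R$. So (M2) follows once we show that, for small $h$,
$$|\operatorname{Im}\varphi_x(z)|\le\sigma V(z)\quad\text{on }B_{2R}.\tag{C.3}$$

Let $\gamma$ be the ellipse of Lemma A.3(c), and let $v=\gamma'(0)$. Then
$$\operatorname{Im}\varphi_x(z)=\nabla\varphi(x)^\top v\,\sinh V(z),\qquad V(z)=O(h),\qquad\|\gamma(0)-x\|_2=O(h).$$
In particular, $\varphi(\gamma(0))=O(h)$ and $(\varphi\circ\gamma)'(0)=\nabla\varphi(x)^\top v+o(1)$.

Suppose that $|(\varphi\circ\gamma)'(0)|>S(K)+\eta/2$. By equicontinuity, $|(\varphi\circ\gamma)'|>S(K)+\eta/4$ on $[-\delta,\delta]$, with $\delta>0$ independent of $\gamma$ and $h$. For small $h$, the function $\varphi\circ\gamma$ then vanishes at some $\theta_0$ in this interval. One of the ellipses $\theta\mapsto\gamma(\theta_0\pm\theta)$ contradicts the definition of $S(K)$. Therefore $|\nabla\varphi(x)^\top v|\le S(K)+\eta/2+o(1)$, which proves (C.3).

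Proposition B.1 with $h=(1+\eta)/N$ now gives, uniformly in $K$,
$$NE_N(f;K)\le(1+\eta)\big(\beta S(K)+(\beta+C_1)\eta\big)+o(1).$$
Since $S(K)\le S(A)$, letting $\eta\to0$ completes the proof. ∎

## Appendix D. Proof of Proposition 3

Let $e_N(\delta)=E_N(\sqrt x;[\delta^2,1])$. This is nonincreasing in $\delta$.

**Lemma D.1.** *For fixed $c>0$ and $\delta=c\log N/N$, we have $e_N(\delta)=N^{-1-2c+o(1)}$.*

*Proof.* Let $q=(1-\delta)/(1+\delta)$, so that $q^N=N^{-2c+o(1)}$. The substitution $x=\frac{1+\delta^2}2-\frac{1-\delta^2}2\cos\theta$ gives $\sqrt x=\frac{1+\delta}2|1-qe^{\mathrm i\theta}|$. Write $|1-qe^{\mathrm i\theta}|=\alpha_0-\sum_{j\ge1}\alpha_j\cos j\theta$. Collapsing the unit circle onto the cut $[0,q]$ of $\sqrt{1-q\zeta}\,\sqrt{1-q/\zeta}$ yields
$$\alpha_j=\frac2\pi\,q^j\int_0^1t^{j-3/2}\sqrt{(1-t)(1-q^2t)}\,dt>0.$$
Since $1-q^2t\asymp(1-t)+\delta$, we have $\alpha_j\asymp\delta^{1/2}j^{-3/2}q^j$ for $j\ge N$ and $N$ large. Truncating the series gives $e_N(\delta)\le C\delta^{-1/2}N^{-3/2}q^N$.

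Conversely, the de la Vallée Poussin mean reproduces trigonometric polynomials of degree $N$ and has norm at most $3$. Evaluating its error at $\theta=0$ gives
$$4e_N(\delta)\ge\frac12\sum_{1\le j\le1/\delta}\frac jN\,\alpha_{N+j}\ge C^{-1}\delta^{-3/2}N^{-5/2}q^N.$$
Both bounds are $N^{-1-2c+o(1)}$. ∎

*Proof of Proposition 3.* Trees of depth $l$ give exactly the partitions into at most $L$ intervals. After refining, write the endpoints as $s_j^2$, with $0=s_0<\dots<s_L=1$. Put $\delta_j=s_j/s_{j+1}$, so that $s_1=\delta_1\cdots\delta_{L-1}$. By (1), the error on the first interval is
$$s_1\,E_{2N}(|\cdot|;[-1,1])\sim\frac{\beta s_1}{2N}.$$
For $j\ge1$, the error on $[s_j^2,s_{j+1}^2]$ is $s_{j+1}e_N(\delta_j)$.

Fix $\varepsilon\in(0,1/2)$, and first choose $\delta_j=(j/2+\varepsilon)\log N/N$. By Lemma D.1, all intervals but the first have error $N^{-L-2\varepsilon+o(1)}$, which is negligible. Letting $\varepsilon\to0$ gives the upper bound.

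For the lower bound, it suffices to consider partitions with error at most $N^{-L+o(1)}$. We argue by downward induction on $j=L-1,\dots,1$. Suppose that $s_{j+1}\ge N^{-(L-1-j)}$, which is true for $j=L-1$. Then $e_N(\delta_j)\le N^{-1-j+o(1)}$. By Lemma D.1 and monotonicity, for large $N$,
$$\delta_j\ge(j/2-\varepsilon)\frac{\log N}N\ge\frac1N,$$
and the induction continues. Hence $s_1\ge\prod_{j=1}^{L-1}\big((j/2-\varepsilon)\log N/N\big)$. Letting $\varepsilon\to0$ in the error on the first interval completes the proof. ∎
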